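# Fast Exact Queries in Probabilistic Chains Require Nearly $k^\omega\log N$ Arithmetic Operations per Update

Claude

*Autonomous unpublished manuscript*

## Abstract

Delcher, Grove, Kasif and Pearl maintain the beliefs of a causal tree with $N$ variables, each taking $k$ values, using $O(\log N)$ matrix products per update. We show that this cost is nearly optimal, in $k$ and $N$ jointly, among exact algorithms that compute with $+,-,\times,\div$. Let $\omega$ be the exponent of matrix multiplication. For every $\varepsilon>0$, large $k$, and $N\ge k^{C(\varepsilon)}$, an algorithm that answers queries in $N^{1-\varepsilon}$ operations needs $(k^\omega\log N)^{1-\varepsilon}$ amortized operations per update. An update supplies one likelihood ratio at a binary leaf, and preprocessing is unlimited. The bound uses no conjecture, and it holds for almost every hidden Markov model as well as for an explicit one. If $\omega>2$, it extends to updates that are plain observations, provided that the tables are inputs and preprocessing takes $k^{O(1)}N$ operations.

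## 1. Introduction

A probabilistic network that tracks a changing system must support two operations.

1. Update-Node: Replace the evidence at a leaf.
2. Query-Node: Return the distribution of a variable given the current evidence.

In a causal tree with $N$ variables of domain size $k$, the propagation algorithm of Pearl (1988) spends $O(k^2N)$ time on one of the two. Delcher, Grove, Kasif and Pearl (1996) contract the tree through $O(\log N)$ levels. A query then costs $O(k^2\log N)$. An update repairs one matrix on each level and costs $O(k^3\log N)$. Acar, Ihler, Mettu and Sümer (2008) extend the approach to more general networks and changes.

Delcher et al. point out that fast matrix multiplication improves their update time. The resulting bound is $O(k^{\omega+\varepsilon}\log N)$, where $\omega\ge2$ is the exponent of matrix multiplication in characteristic zero. A recent preprint gives $\omega\le 9/4$ (OpenAI, 2026).

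Must a matrix product be paid for on *every* level? All the levels are responding to a single changed number. Moreover, when one matrix is multiplied by many others, the cost per product falls toward $k^2$ (Lotti & Romani, 1983). One might therefore hope for an update time such as $O(k^3+k^2\log N)$.

We show that the two factors do multiply. We consider exact arithmetic algorithms whose updates supply likelihood vectors, and we take $k$ large and $N$ at least a suitable power of $k$. If queries cost at most $N^{1-\varepsilon}$, then updates cost at least

$$(k^\omega\log N)^{1-\varepsilon}.$$

In particular, an update time of $O(k^a\log N+k^c)$ forces $a\ge\omega$, however large the constant $c$ is. To see this, take $\log N=k^c$. The bound holds already on chains in which all positions share the same tables.

Earlier lower bounds for related dynamic problems are of two kinds. The first kind counts stored information. It includes the logarithmic bounds of Pătraşcu and Demaine (2006), the work of Alman, Wang and Yu (2018) on products of group elements and matrices, and the algebraic bounds of Reif and Tate (1997) and of Frandsen, Hansen and Miltersen (2001). Such arguments do not see the cost of a matrix product, whose inputs and outputs are only $O(k^2)$ numbers.

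The second kind depends on $\omega$ but assumes a conjecture (Abboud & Vassilevska Williams, 2014; van den Brand, Nanongkai, & Saranurak, 2019). Some cases of the latter authors' conjectures have since been refuted (Alman & Vassilevska Williams, 2026). We know of no earlier bound of either kind in which the cost of matrix multiplication is multiplied by the number of levels of a data structure.

Our proof makes the data structure carry out fast matrix multiplications on many time scales at once, so that the same updates drive all the scales. The difficulty is that a chain has only $k$ states at each position. The computations must share these states, and so they corrupt one another. We arrange for some of the corrupting terms to cancel over time, and we remove the rest by taking a limit.

Section 2 defines the setting and states the main theorem. Section 3 treats one time scale and Section 4 combines many. Section 5 derives the update bound when $\omega>2$. Section 6 covers the case $\omega=2$ and bounds the query time. Section 7 treats join trees.

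## 2. Causal Chains

A *model* with $k$ states consists of a prior, a $k\times k$ transition table and a $k\times2$ emission table. It defines a causal tree made of a chain $X_1\to\cdots\to X_N$ with a binary leaf below each $X_i$. "Almost every model" refers to Lebesgue measure on these tables. Logarithms are to base 2.

The evidence at a leaf is a likelihood vector, as in footnote 2 of Delcher et al. (1996). The vectors $(1,0)$ and $(0,1)$ are plain observations. Our updates supply a vector $(1,x)$ with $0<x<1$.

### 2.1 Arithmetic Algorithms

An *arithmetic algorithm* is given the network and the initial evidence, and may prepare any countable set of real constants free of charge. Afterwards it obtains new real numbers only from updates, or by applying $+,-,\times,\div$ to numbers it holds. It must return exact beliefs. Each arithmetic operation and each returned number costs one unit. Comparisons, addressing and all other decisions are free.

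The algorithm has *update cost* $t_u$ and *query cost* $t_q$ if, for all initial evidence, every sequence of $n_u$ updates and $n_q$ queries costs at most $n_ut_u+n_qt_q$. The algorithm of Delcher et al. is of this kind.

**Theorem 1:** For every $\varepsilon\in(0,1)$ there is a $C$ such that the following holds whenever $k\ge C$ and $N\ge k^C$. For the model $H_k$ of Section 2.2, and for almost every model with $k$ states, every arithmetic algorithm for the chain of length $N$ satisfies:

(a) If $t_q\le N^{1-\varepsilon}$, then $t_u\ge(k^\omega\log N)^{1-\varepsilon}$.

(b) If $t_q\le N^{1-\varepsilon}$, then $t_u=\Omega(k^2\log N/\log k)$.

(c) If $t_u\le N^{1-\varepsilon}$, then $t_q=\Omega(k^2\log N/\log(t_u+2))$.

Implied constants may depend on $\varepsilon$, here and below.

A *schedule* lists the nodes to be updated and queried, leaving the update values unspecified.

**Lemma 2:** Suppose an algorithm executes a schedule at cost at most $s$ for all update values. Then one straight-line program of cost at most $s$ computes all the answers as rational functions of those values. Its steps are assigned, in order, to the operations of the schedule, and no value is used before its update.

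**Proof:** Each run produces such a program, and there are only countably many programs. So one of them is produced on a set of inputs that is not null. A nonzero polynomial vanishes only on a null set. Hence that program's outputs equal the true answers as rational functions. ∎

### 2.2 Programming A Chain With Evidence

Fix $d\ge2$. We use seven *lanes*, called $\mathrm{ref},\mathrm{in},0,1,2,3,\mathrm{out}$, each with cells indexed by $\mathbb Z_d$. A row vector $v$ assigns a weight to every cell. Initially $(\mathrm{ref},0)$ has weight 1 and the other cells have weight 0. A *program* is a sequence of the following instructions, none of which may alter lane ref.

1. Entry: Add $x$ times a specified cell to a specified cell of another lane.
2. Copy: Add $x$ times one lane to another lane.
3. Scale($\theta$), for $\theta\in\{1,2,3\}$: Multiply lanes $0,\dots,\theta-1$ by $1+x$.
4. Clear: Set one lane to zero.

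Each instruction of the first three kinds has its own parameter $x$, initially 0 unless we say otherwise. The *value* $Z$ of the program is the final total weight of lane out.

**Lemma 3:** For every large $k$ there is a model $H_k$, with $d=\Theta(k)$, that has the following property. A program of $n$ instructions can be encoded as evidence on any chain of length at least $cdn$, where $c$ is an absolute constant. Each parameter $x$ appears as the likelihood vector $(1,x)$ of one leaf. The posterior odds that $X_N$ lies in a fixed set of states equal $Z$.

**Proof:** Identify a partial map on cells with its 0–1 matrix $F$. The first three instructions have the form $v\leftarrow v(I+xF)$, and Clear has the form $v\leftarrow vF$. Rotating the cells of one lane by one place also has the second form. Any Entry can be simulated by $2d$ rotations and one Entry between cells of index 0. Thus a list $F_0,\dots,F_{g-1}$ of maps suffices, where $g$ is an absolute constant.

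The states of $H_k$ are the triples (phase in $\mathbb Z_g$, cell, coin), together with an absorbing state $\bot$. Take $d$ as large as possible, and pad with unreachable absorbing states. The chain starts at $(0,(\mathrm{ref},0),0)$. A transition advances the phase to its next value $\phi$ and tosses a fair coin. On 0 the cell is unchanged. On 1 it moves according to $F_\phi$, and the chain enters $\bot$ if that map is undefined. The leaf reports the coin, and states without a coin report 1.

The likelihood vector $(y,x)$ at phase $\phi$ multiplies the forward weights of the cells by $(yI+xF_\phi)/2$. Each basic step can therefore be performed in $g$ positions, with $(1,0)$ at the unused ones. Finish by clearing all lanes except ref and out, and pad with $(1,0)$. At least one padding position is used, which excludes $\bot$. Up to the factor $2^{-(N-1)}$, lane ref now has weight 1 and lane out has weight $Z$. ∎

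The proofs of parts (a) and (b) of Theorem 1 use only these odds from each query.

### 2.3 From Operations To Rank

A *trilinear form* is linear in each of three groups of variables, which we call *sorts*. Its *rank* is the least number of products of three linear forms, one of each sort, that sum to it. Its *border rank* is the least $r$ such that it is a limit of forms of rank at most $r$. We work over $\mathbb C$. Linear substitution within each sort does not increase border rank. Write $\langle n\rangle$ for the form $\mathrm{tr}(A_1A_2A_3)$ in three $n\times n$ matrices.

We use three standard facts, all found in Bürgisser, Clausen and Shokrollahi (1997).

- The forms of border rank at most $r$ are the common zeros of a set of polynomials.
- The rank of $\langle n\rangle$ is $n^{\omega+o(1)}$. For $n\ge2$, a sum of $p$ copies of $\langle n\rangle$ on disjoint variables has border rank at least $pn^\omega$ (Schönhage, 1981).
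- If a rational function can be computed with $s$ multiplications and divisions, linear operations being free, then all its first partial derivatives can be computed with $3s$ (Baur & Strassen, 1983).

**Lemma 4:** Fix a program and a schedule with $n_q$ queries, all at $X_N$. Split the update values into groups $x^1,x^2,x^3,y$. Suppose that the sum $\Gamma$ of the program's values at the queries is trilinear in $x^1,x^2,x^3$, and has border rank at least $r$ for some complex value of $y$. Then, for $H_k$ and for almost every model, every arithmetic algorithm has cost at least $r/6-n_q$ for some update values.

**Proof:** For any model $M$, let $\Gamma_M$ be the sum of the posterior odds of Lemma 3 over the queries. Let $\Delta_M$ be the array of its third derivatives with respect to one variable from each of $x^1,x^2,x^3$, viewed as a trilinear form. This array is a rational function of $M$ and the update values. Its denominators are nonzero constants when $M=H_k$, and in that case $\Delta_M$ is $\Gamma$ itself.

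Choose a polynomial that vanishes on all forms of border rank below $r$, but not on $\Gamma$ at the given $y$. Composing it with $\Delta_M$ gives a nonzero rational function. So, for $H_k$ and almost every $M$, the rank of $\Delta_M$ is at least $r$ at almost all update values.

Now suppose the cost is always at most $s$. By Lemma 2, $\Gamma_M$ can be computed with $s+n_q$ multiplications and divisions, and its gradient with $3(s+n_q)$. Following Strassen (1973), expand the latter computation to second order at a point where it is defined. The quadratic part of a product or quotient is a linear combination of the quadratic parts of its operands and one product of two linear forms. Each such product contributes two rank-one terms to the part bilinear in $x^1,x^2$. Applying this to the derivatives with respect to $x^3$ gives $\mathrm{rank}(\Delta_M)\le6(s+n_q)$ almost everywhere. ∎

## 3. Example: One Time Scale

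We first express recursive matrix multiplication (Strassen, 1969) as a sequence of small changes. Fix $q\ge2$ and $R>q^2$. Let $U^1,U^2,U^3$ be $R\times q^2$ matrices, with rows indexed by $\mathbb Z_R$, and put

$$\tau=\sum_{r}\ \prod_{\theta=1}^3\ \sum_e U^\theta[r,e]\,x^\theta_e .$$

For now, assume that all their entries are nonzero. For $h\ge1$ and $m=q^h$, the $h$th tensor power of $\tau$ is

$$\tau^{\otimes h}=\sum_{r_1,\dots,r_h}\ \prod_{\theta=1}^3\ \sum_{e_1,\dots,e_h}\Big(\prod_{j=1}^hU^\theta[r_j,e_j]\Big)\,x^\theta_{e_1\dots e_h}. \tag{1}$$

It has $m^2$ variables of each sort, which we order lexicographically. If $\tau=\langle q\rangle$, then $\tau^{\otimes h}=\langle m\rangle$.

We maintain one linear form of each sort, starting with all coefficients equal to 1. The *move* $(\theta,i,\lambda)$, where $0\le i\le m^2$, multiplies by $\lambda$ all coefficients of sort $\theta$ after the $i$th. The move $(1,0,1)$ is *null*. A *flash* is the pair of moves $(1,0,2),(1,0,\tfrac12)$, which doubles the first form and then restores it.

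Let $\Lambda$ be the list consisting of $1,2,\frac12$, the ratios $U^\theta[r+1,e]/U^\theta[r,e]$, and the inverses of these ratios. Its members are distinguished by their places in the list, and their product is 1.

**Lemma 5:** There is a sequence of $L$ moves with multipliers from $\Lambda$, where $R^h\le L\le 10q^2R^{h+1}$, such that:

1. It begins and ends with a null move, and it contains $R^h$ flashes.
2. The products of the three forms, taken just before each flash, sum to $\tau^{\otimes h}$ up to a rescaling of the variables.
3. For each $\theta$ and $i$, the multipliers of the moves $(\theta,i,\cdot)$ have product 1.

**Proof:** Run the counter $(r_1,\dots,r_h)$ from zero through all its values and back to zero, with $r_1$ changing fastest. Maintain the three forms of the current term of (1), each coefficient divided by its initial value. Insert one flash at each counter value, and add the two null moves.

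When $r_j$ advances, the required multiplier is constant on each of the $q^{2j}$ intervals determined by $e_1,\dots,e_j$. Two moves rescale one interval. Since $r_j$ advances $R^{h-j+1}$ times, the number of these moves is

$$6\sum_{j=1}^hq^{2j}R^{h-j+1}\le\frac{6q^2R^h}{1-q^2/R}\le6q^2R^{h+1}.$$

The multipliers used for any one interval run through whole cycles of $R$ ratios, and each cycle has product 1. This gives the third property. ∎

Call this sequence the *bright tour*. Replacing each flash by two null moves gives the *dark tour*.

When the variables are $d\times d$ matrices, each move will be one update of a Scale instruction. A tour then uses a constant number of updates for each product of blocks in the recursion. Writing the blocks takes only $O(m^2d^2)$ updates, which is negligible once $h$ is large. Our next task is to make the same updates serve many tours.

## 4. A Hierarchy Of Time Scales

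We work with an abstraction of a program. A *row* is a sequence of *blocks* and *dials*, each of which has a sort. A dial holds a number, initially 1. A block holds 0, or plus or minus a variable of its sort, and initially holds 0.

At time $t$, let $a(p,t)$ be the content of block $p$. Let $\mu(p,t)$ be the product of the dials to the left of $p$ that have the same sort as $p$. Define

$$Z_t=\sum_{p_1<p_2<p_3}\ \prod_{\theta=1}^3\mu(p_\theta,t)\,a(p_\theta,t),\qquad \Phi=\sum_tZ_t, \tag{2}$$

where $p_\theta$ ranges over the blocks of sort $\theta$. We construct a row and a history for which $\Phi$ contains many independent copies of $\tau^{\otimes h}$.

### 4.1 Layout And Routing

For each sign vector $\sigma\in\{\pm1\}^3$, take a bright tour if $\sigma_1\sigma_2\sigma_3=1$ and a dark tour otherwise. Concatenate these eight tours and number their moves $1,\dots,8L$. Put $B=16L$.

The row is laid out along a complete $B$-ary tree of depth $D$. This tree is only a description of the row, and the network remains a chain. The segment of a leaf consists of three dials, one of each sort. An internal node has children $I_s$ and $O_s$ for $1\le s\le8L$, and its segment consists of four consecutive *zones*.

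- Zone $\theta$, for $\theta=1,2,3$, contains the node's $m^2$ *own* blocks of sort $\theta$. If move $s$ is $(\theta,i,\lambda)$, then the segment of $I_s$ lies in zone $\theta$, after exactly $i$ of these blocks.
- Zone 4 contains the segments of all the $O_s$.

At each time step a *token* enters the root and descends to a leaf. Its *type* is a pair $(\theta,\lambda)$ with $\lambda\in\Lambda$, and we call $\theta$ its sort. It multiplies the leaf's dial of sort $\theta$ by $\lambda$. There are $G=3|\Lambda|$ types, and they enter the root in cyclic order.

Each node groups the tokens it receives into *beats* of $G$ tokens, and groups its beats into *periods* of $B$ beats. Every beat will contain each type once. For $1\le s\le8L$, the node routes tokens as follows.

1. In beat $s$ of a period, the token with the sort and multiplier of move $s$ goes to $I_s$. All the others go to $O_s$.
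2. In beat $8L+s$, the roles of $I_s$ and $O_s$ are exchanged.

Thus each child receives each type once per period, as required. We call the first half of a period *active*. In it the node performs the eight tours on the coefficients of its own blocks. The second half supplies the children with the tokens they missed. The point of this arrangement is the following property.

> (*) During an active half of a node, its children in zone $\theta\le3$ receive only tokens of sort $\theta$.

In each period, each own block of the node has a new variable. In the first beat of the tour with signs $\sigma$, the token of type $(\theta,1)$ causes every own block of sort $\theta$ to be loaded with $\sigma_\theta$ times its variable. In the last beat of the tour, the token of that type resets these blocks to 0. So a block changes only when a token of its own sort passes through its node.

We run the root for $B^D$ periods, or $GB^{D+1}$ time steps, and record $Z_t$ after each step. At each depth $j<D$ there are $B^j$ nodes, and each completes $B^{D-j}$ periods. Hence the internal nodes complete $DB^D$ periods in all.

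For a node $v$, let $\kappa_\theta(v,t)$ be the product of the dials of sort $\theta$ to the left of its segment.

**Lemma 6:** Let $v$ have depth $j$, and divide time into consecutive intervals of length $GB^j$. Then $v$ receives one beat in each interval, and each type arrives at the same offset in every interval. Each $\kappa_\theta(v,t)$ has period $GB^j$ in $t$.

**Proof:** The first assertion follows by induction, because routing depends only on the type and on the beat number modulo $B$. The dials to the left of $v$ belong to a union of subtrees rooted at depth at most $j$. In every interval these subtrees receive the same tokens at the same offsets. They receive whole beats, and in a whole beat the multipliers of each sort have product 1. ∎

### 4.2 The Terms Of One Node

**Lemma 7:** The terms of $\Phi$ that involve only own variables of $v$ form a sum of copies of $W_v\,\tau^{\otimes h}$, up to rescaling of variables. There is one copy for each period of $v$, and the copies have disjoint variables. The factor $W_v$ is a nonzero Laurent polynomial in the entries of the $U^\theta$.

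**Proof:** Variables from different periods are never present together. At the start of a period every child has received whole beats, so its dials of each sort have product 1. By the third property in Lemma 5, a completed tour also contributes a factor of 1 to each own block. During a tour, therefore, the coefficient $\mu$ of an own block of sort $\theta$ is $\kappa_\theta(v,t)$ times the coefficient produced by the moves made so far in that tour.

Compare the eight tours at corresponding times, using Lemma 6. The four bright tours have sign product $+1$ and the four dark tours have sign product $-1$. Their contributions cancel except between the two moves of a flash, when the bright contributions are doubled. By the second property in Lemma 5, what remains is $W_v\,\tau^{\otimes h}$ with rescaled variables, where

$$W_v=4\sum_t\kappa_1(v,t)\,\kappa_2(v,t)\,\kappa_3(v,t)$$

and $t$ ranges over the duration of one flash. By Lemma 6 this sum is the same for every flash. It is positive when all entries of the $U^\theta$ are positive, so it is not identically zero. ∎

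### 4.3 Terms That Cancel

Consider a monomial of (2), with variables belonging to blocks $p_1<p_2<p_3$. Let $v$ be the lowest node whose segment contains all three. Let $S$ be the set of sorts $\theta$ for which $p_\theta$ is an own block of $v$. Let $z_\theta$ be the zone of $v$ containing $p_\theta$. Then

$$z_1\le z_2\le z_3,\qquad z_\theta=\theta\ \text{ for }\theta\in S. \tag{3}$$

For $\theta\notin S$, call $p_\theta$ *frozen* if $z_\theta\notin\{\theta,4\}$.

**Lemma 8:** If $|S|$ is 1 or 2 and every $p_\theta$ with $\theta\notin S$ is frozen, then the monomial has coefficient zero in $\Phi$.

**Proof:** Since $S$ is nonempty, the monomial can occur only during one active half of $v$. Let $p_\theta$ be frozen. By (*), the child containing it receives no token of sort $\theta$ during that half. So the content of $p_\theta$ stays fixed, as do that child's dials of sort $\theta$.

Consequently $\mu(p_\theta,t)$ is a product of three factors. The first is constant throughout the active half, and the second is $\kappa_\theta(v,t)$. The third is 1 if $z_\theta<\theta$. Otherwise it is the product of the multipliers of all moves of sort $\theta$ made so far in the current tour.

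The own blocks were described in the proof of Lemma 7. By Lemma 6, the tour with signs $\sigma$ therefore contributes $\prod_{\theta\in S}\sigma_\theta$ times a number that depends only on whether the tour is bright or dark. Since $S$ is a nonempty proper subset, this product of signs sums to zero over the four bright tours, and also over the four dark tours. ∎

### 4.4 Removing The Remaining Terms

Many unwanted terms survive. We remove them by a monomial degeneration, a standard device in the theory of matrix multiplication (Strassen, 1987).

**Proposition 9:** Suppose that the entries of the $U^\theta$ and all the $W_v$ are nonzero. Then the sum of $DB^D$ copies of $\tau^{\otimes h}$ on disjoint variables is a limit of forms obtained from $\Phi$ by rescaling variables.

**Proof:** Define numbers $f_\theta(z)$ by the following table.

| | $z=1$ | $z=2$ | $z=3$ | $z=4$ |
|---|---|---|---|---|
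| $f_1$ | $2$ | $-1$ | $-3$ | $-4$ |
| $f_2$ | $1$ | $2$ | $1$ | $1$ |
| $f_3$ | $-3$ | $-1$ | $2$ | $3$ |

Number the children of a node $1,\dots,B$ from left to right. If child $i$ lies in zone $z$, put

$$w_1(i)=2Bf_1(z)-i,\qquad w_2(i)=2Bf_2(z),\qquad w_3(i)=2Bf_3(z)+i.$$

These three integers sum to zero and have absolute value at most $9B$. Also, $w_1$ is strictly decreasing and $w_3$ is strictly increasing.

Let $K=30B$. Suppose a node is reached from the root through children $i_0,\dots,i_{j-1}$. Give its own variables of sort $\theta$ the weight $\sum_{l<j}K^{D-l}w_\theta(i_l)$. The weight of a monomial is the sum of the weights of its variables, so the monomials of Lemma 7 have weight zero. We claim that every other monomial with a nonzero coefficient has positive weight.

Take such a monomial, with $v$, $S$ and $z_\theta$ as in Section 4.3, and let $v$ have depth $j$. For $\theta\notin S$, let $c_\theta$ be the child of $v$ containing $p_\theta$. The terms with $l<j$ cancel. The terms with $l>j$ have total absolute value at most $27B\,K^{D-j}/(K-1)<K^{D-j}$. It therefore suffices to show that the integer

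$$w=\sum_{\theta\notin S}w_\theta(c_\theta)$$

is positive.

If $S$ is empty, then $c_1\le c_2\le c_3$ and they are not all equal. Hence

$$w=\big(w_1(c_1)-w_1(c_2)\big)+\big(w_3(c_3)-w_3(c_2)\big)>0.$$

Otherwise $|S|$ is 1 or 2, and by Lemma 8 some $p_\theta$ with $\theta\notin S$ is not frozen. Put $f=\sum_{\theta\notin S}f_\theta(z_\theta)$. Since $w\ge2Bf-B$, it suffices to show $f\ge1$. We use (3) in each case.

Case 1: $|S|=2$. The remaining sort $\theta$ has $z_\theta=\theta$, or else $\theta=3$ and $z_3=4$. So $f\ge2$.

Case 2: $S=\{1\}$. If $z_3\ge3$, then $f\ge1+2$. Otherwise $p_3$ is frozen, so $z_2=z_3=2$ and $f=1$.

Case 3: $S=\{3\}$. If $z_1=1$, then $f\ge2+1$. Otherwise $p_1$ is frozen, so $z_1=z_2=2$ and $f=1$.

Case 4: $S=\{2\}$. Here $z_1\le2\le z_3$, so both terms of $f$ are at least $-1$. Either $z_1=1$ or $z_3\ge3$, so one of them is at least 2.

This proves the claim. Now multiply each variable by $\xi$ raised to its weight, and let $\xi\to0$. Only the terms of Lemma 7 remain. A further fixed rescaling turns each copy into $\tau^{\otimes h}$. ∎

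## 5. The Cost Of An Update

In this section we assume $\omega>2$.

### 5.1 Likelihood Evidence

We now prove Theorem 1(a). The constant $b$ below is 0 for this proof, and is included for use in Section 5.2.

**Parameters.** Put $Y=k\log N$ and $\eta=\varepsilon(\omega-2)/(2b+6)$. Choose a constant $q\ge2$ such that the rank $R$ of $\langle q\rangle$ is at most $q^{\omega+\eta}$. Then $R\ge q^\omega>q^2$. Let $h$ be least such that $(R/q^2)^h\ge Y^{b+3}$.

We have $m^{\omega-2}\le(R/q^2)^h=O(Y^{b+3})$. Also $B=\Theta(R^h)$, and $G$ is a constant. Hence

$$B\ge m^2k^{b+3}\log N,\qquad B/m^\omega=O(m^\eta)=O(Y^{\varepsilon/2}),\qquad \log B=O(\log Y). \tag{4}$$

Let $D=\lfloor\varepsilon\log N/(2\log B)\rfloor-1$. Then $B^{D+1}\le N^{\varepsilon/2}$. If $C$ is large, then $1\le D\le\log N$ and $D=\Omega(\log N/\log Y)$.

**The program.** Translate a block of sort $\theta$ into $d^2$ Entry instructions from lane $\theta-1$ to lane $\theta$. Their parameters form a $d\times d$ matrix. Translate a dial of sort $\theta$ into Scale($\theta$), with $1+x$ as its content. Precede the row by a Copy from lane in to lane 0 with parameter 1, and follow it by clearing lanes 0, 1 and 2.

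Weight travelling from lane 0 to lane 3 passes through one block of each sort, in order. It is multiplied by a dial of sort $\theta$ exactly when that dial precedes the chosen block of sort $\theta$. So the row adds to lane 3 the product of lane in with the matrix version of $Z_t$ in (2).

The full program has $P$ such rows in succession. It begins with an Entry from $(\mathrm{ref},0)$ to $(\mathrm{in},i)$ for each $i$. It ends with an Entry from $(3,i)$ to $(\mathrm{out},0)$ for each $i$.

One row has $O(B^Dm^2d^2)$ instructions. By Lemma 3 and (4), even $D$ times that many instructions occupy only $O(B^{D+1}/k^b)$ positions of the chain. We may therefore take

$$P=\Theta(Nk^b/B^{D+1}).$$

For large $C$ this gives $P\ge kN^{1-\varepsilon}$.

**The schedule.** Perform each time step of Section 4 in all $P$ rows, using separate variables for each row. After each step, and for each $i\in\mathbb Z_d$, set the $i$th initial and final Entries to 1, query, and reset them to 0. These $d$ values sum to the trace of the total matrix.

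Changing the dials takes $PGB^{D+1}$ updates. Loading and resetting the blocks takes $48m^2d^2PDB^D$ updates, which is $O(PB^{D+1})$ by (4). There are $dGB^{D+1}$ queries, each accompanied by four updates. As $t_q\le N^{1-\varepsilon}$, the total cost plus the number of queries is

$$O\big(PB^{D+1}(t_u+1)\big). \tag{5}$$

**The rank.** Now regard every update value as a separate indeterminate. Let $x^\theta$ collect those written into blocks of sort $\theta$, and let $y$ collect the rest. The sum $\Gamma$ of the program's values at the queries is trilinear in $x^1,x^2,x^3$. Let $r$ be its greatest border rank over all complex $y$. The schedule does not depend on the entries of the $U^\theta$, and so neither does $r$.

Give $y$ its intended values, and substitute the intended matrix entries, their negatives, or zero into the $x^\theta$. This turns $\Gamma$ into $P$ disjoint copies of $\Phi$, with each variable replaced by a matrix and each monomial by a trace. That replacement commutes with rescalings and limits.

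By Proposition 9, for almost all $U^\theta$, the matrix version of $PDB^D$ disjoint copies of $\tau^{\otimes h}$ has border rank at most $r$. By continuity this holds for all $U^\theta$, including those with zero entries. Choose them so that $\tau=\langle q\rangle$. The matrix version of $\langle m\rangle$ is $\langle md\rangle$, so Schönhage's inequality gives

$$r\ge PDB^D(md)^\omega.$$

Combining this with Lemma 4, (4) and (5), we obtain

$$t_u+1=\Omega\!\left(\frac{Dd^\omega m^\omega}{B}\right)=\Omega\!\left(\frac{k^\omega\log N}{Y^{\varepsilon/2}\log Y}\right).$$

Since $(k^\omega\log N)^\varepsilon\ge Y^\varepsilon$, this proves Theorem 1(a) for $\omega>2$ when $C$ is large. ∎

### 5.2 Plain Observations

If all evidence consists of observations, unlimited preprocessing can tabulate every answer. We therefore treat the tables as inputs and charge for preprocessing them. The free constants must now be independent of the tables.

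**Theorem 10:** Suppose $\omega>2$. For all $\varepsilon\in(0,1)$ and $b\ge0$ there is a $C$ such that the following holds for $k\ge C$ and $N\ge k^C$. Consider an arithmetic algorithm for chains of $N$ variables with $k$ values and ternary leaves, whose tables are inputs and may vary along the chain. Suppose every update is a plain observation. If preprocessing costs at most $k^bN$ and $t_q\le N^{1-\varepsilon}$, then $t_u\ge(k^\omega\log N)^{1-\varepsilon}$.

**Proof:** Use the construction of Section 5.1 with the given $b$. Replace each adjustable instruction by consecutive copies, one for each setting it needs. A block Entry needs one copy for each tour of its node. A dial needs at most $G$, by Lemma 6. An initial or final Entry needs one. A row now has $O(DB^Dm^2d^2)$ instructions, which the choice of $P$ allows.

Give each copy its own parameter $x\in(0,1)$, stored in its leaf table. That table has rows $(\frac12,\frac12,0)$ for coin 0 and $(0,\frac x2,1-\frac x2)$ otherwise. Observing the first value gives likelihood ratio 0, which switches the copy off. Observing the second gives ratio $x$. Each earlier update thus becomes at most two observations.

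The sum $\Gamma$ is again trilinear in the block parameters, and it has the same specializations as before. The proofs of Lemmas 2 and 4 apply with the table parameters as inputs and with preprocessing included in the straight-line program. Preprocessing adds $k^bN=O(PB^{D+1})$ operations, so (5) is unchanged. ∎

## 6. Queries And The Case $\omega=2$

We now prove parts (b) and (c) of Theorem 1, for any value of $\omega$. If $\omega=2$, part (b) implies part (a) for large $k$, so this completes the theorem. The argument combines the information-transfer method and digit-reversal schedule of Pătraşcu and Demaine (2006) with a dimension count in the spirit of Frandsen et al. (2001).

Consider the program given by Lemma 2, and let $I$ and $J$ be consecutive intervals of operations. An update value counts as created at its update. A value is *read* when it is used as an operand or returned. Let $\mathbb K$ be the field of rational functions in the update values supplied before $J$.

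**Lemma 11:** Let $f$ be a vector of rational functions of the answers given in $J$. Suppose $a_1,\dots,a_s$ are update values supplied in $I$, and the derivatives $\partial f/\partial a_i$ are linearly independent over $\mathbb K$. Then at least $s$ values created in $I$ are read in $J$.

**Proof:** Let $c_1,\dots,c_r\in\mathbb K$ be the values created in $I$ and read in $J$. Values created before $I$ do not depend on the $a_i$. The chain rule therefore gives $\partial f/\partial a_i=\sum_j(\partial c_j/\partial a_i)\,\phi_j$, with vectors $\phi_j$ that do not depend on $i$. The coefficients lie in $\mathbb K$, so $r\ge s$. ∎

It suffices to verify the independence for $H_k$. Indeed, evaluate the derivatives at $s$ independent copies of the update values supplied in $J$. Independence is equivalent to the nonvanishing of some $s\times s$ minor of the resulting matrix. This minor is rational in the model, so if it is nonzero for $H_k$, it is nonzero for almost every model. We use only countably many schedules, so one null set covers all the exceptions.

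**The program.** Let $\beta\ge4$ be even and let $n=\beta^D$, where $D$ is chosen below. Use Entries from lane ref to put a vector $u$ in lane 0. Follow these with $n$ slots, numbered from 0. Slot $p$ contains a matrix $A_p$ of Entries from lane 0 to lane 1, and then a Copy from lane 1 to lane 3 with parameter $z_p$. Finally, use Entries to send lane 3 to $(\mathrm{out},0)$ with coefficient vector $w$. This occupies $O(nd^3)$ positions, and

$$Z=\sum_pz_p\,u^{\mathrm T}(A_0+\cdots+A_p)\,w.$$

Take $D$ as large as the chain permits.

**The schedule.** Let $\mathrm{rev}$ reverse the $D$ digits of a number in base $\beta$. In step $s=0,\dots,n-1$, write new values into $A_{\mathrm{rev}(s)}$, $u$ and $w$. Then *probe* the slots $\mathrm{rev}(r\bmod n)$ for $\beta s\le r<\beta(s+1)$. The meaning of a probe differs in the two parts.

- For (b), a probe writes a new value into $z_p$. We query $Z$ after every $\beta^{i_0}$ steps.
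- For (c), all $z_p$ equal 1 from the start, and we put $i_0=0$. A probe queries the variable at the Copy in slot $p$. Its coin is 1 with posterior probability $u^{\mathrm T}(A_0+\cdots+A_p)w/(1+Z)$. One further query in each step supplies $1+Z$.

For $i_0\le i<D$, divide the steps into aligned windows of length $\beta^i$. Group these windows into aligned runs of $\beta$. Let $J$ be a window in the second half of its run, and let $I$ be the part of the run before $J$.

The slots written during the run form an arithmetic progression of difference $\delta=n/\beta^{i+1}$ that spans all $n$ slots. So do the slots probed during $J$. Thus every slot $p$ written in $I$, with at most one exception, has a probed slot in $[p,p+\delta)$. For these pairs of written and probed slots, the 0–1 matrix recording whether $p\le p'$ is triangular with unit diagonal.

In (b), take $f$ to be the value of $Z$ at the end of $J$. Its derivative with respect to the entry $A_p[e,e']$ is $u_ew_{e'}\sum_{p'\ge p}z_{p'}$. In (c), take $f$ to be the list of numerators obtained by the probes. The derivative of its component at $p'$ is $u_ew_{e'}$ if $p\le p'$, and 0 otherwise.

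The vectors $u$ and $w$ were supplied in $J$, as were the probed $z_{p'}$ in (b). Comparing their coefficients and using triangularity shows that the derivatives are independent over $\mathbb K$. By Lemma 11, the number of values created in $I$ and read in $J$ is at least

$$(\beta^{i+1}/2-1)\,d^2\ge\beta^{i+1}d^2/4.$$

There are $n/(2\beta^i)$ such windows for each $i$. No read is counted twice, because $J$ must be the largest window that contains the read but not the creation. Each unit of cost accounts for at most two reads. So the average cost of a step is at least

$$\beta d^2(D-i_0)/16. \tag{6}$$

For (b), take $\beta=2d^2$ and $i_0=\lceil\log_\beta N^{1-\varepsilon}\rceil$. A step costs at most $2\beta t_u+1$ on average. For large $C$ we have $D-i_0=\Omega(\log N/\log k)$, and (6) gives the result.

For (c), take $\beta=64\lceil t_u+1\rceil$. A step costs at most $2d^2t_u+2\beta t_q\le\beta d^2/32+2\beta t_q$. For large $C$ we have $D\ge1$ and $D=\Omega(\log N/\log(t_u+2))$. Then (6) gives $t_q\ge d^2D/64$. ∎

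## 7. Join Trees

Large domains arise even in networks of binary variables, because a clique of $w$ variables in a join tree has $2^w$ values. A single propagation then costs $2^wN$ operations, up to a factor polynomial in $w$. The contraction algorithm, applied to the join tree, updates in $O(2^{(\omega+\varepsilon)w}\log N)$ operations. This remains nearly optimal when all the original tables are small.

**Theorem 12:** For every $\varepsilon\in(0,1)$ there is a $C$ such that the following holds for $w\ge C$ and $N\ge2^{Cw}$. There is a network of at most $N$ binary variables, each with at most two parents, that has a join tree with cliques of size at most $w$ and has this property: every arithmetic algorithm for likelihood updates with $t_q\le N^{1-\varepsilon}$ has $t_u\ge(2^{\omega w}\log N)^{1-\varepsilon}$.

**Proof:** Take $H_k$ with $d=2^r$. Store its state in $r+O(1)$ one-bit registers, one of which indicates lane out. A transition tosses a coin, tests whether the index is zero, conditionally increments the index, and applies a fixed Boolean function to the other registers. With $O(1)$ scratch registers, this takes $O(r)$ assignments, each depending on at most two registers.

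Make a network variable for each assignment, including each coin toss and each emitted bit. For each assignment, take the set consisting of the current register variables and the new variable. These sets form a path. Every variable occurs in consecutive sets, and occurs with its parents in one of them. So there is a join tree with cliques of size $r+O(1)$, and we can take $r=w-O(1)$.

The network simulates a chain of length $\Theta(N/w)$ with $k=\Theta(2^w)$. The odds used in Theorem 1(a) are those of a single binary variable. Applying that bound with $\varepsilon/2$ gives the result for large $C$. ∎

## 8. Summary

For exact arithmetic algorithms with likelihood updates, the update cost of the contraction algorithm is optimal to within an arbitrarily small power of $k\log N$. This holds when $k$ is large, $N$ is at least a suitable power of $k$, and queries cost at most $N^{1-\varepsilon}$. At that update cost, its query cost is optimal to within a factor of $O(\log(k\log N))$. Unlimited preprocessing and shared tables do not change these conclusions.

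Two questions remain open. First, when $k$ is fixed and $N$ grows without bound, part (b) of Theorem 1 eventually overtakes part (a). We have not proved a bound of $k^{\omega-\varepsilon}\log N$ uniformly in $N$. Second, our proofs rely on exact real arithmetic, and they give no lower bound for approximate beliefs or for computation on machine words.
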